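# The Exact Worst-Case Constraint Sensitivity of Primal-Dual Gradient Algorithms with Separable Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— When the primal-dual gradient algorithm runs online, the right-hand side of its constraints $Sx=b$ is a measured signal. We ask how much the algorithm can amplify an error in this signal. For $S$ of full row rank and scalar time constants, we determine exactly the worst-case $L_2$-gain from this error to the primal state, over all sums of differentiable $m$-strongly convex costs of one variable each. No upper bound on curvature is needed. The answer is the peak gain of a single linear oscillator, and it depends on $S$ only through the Dikin–Stewart–Todd condition number. Without separability the worst-case gain is infinite. An analogous formula holds for linear inequality constraints. For the augmented Lagrangian with parameter $k$, the worst-case gain grows like $\sqrt k$ whenever $S$ has no zero column. For resource allocation, quadratic costs show no such growth.**

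## I. Introduction

In many distributed optimization problems, agents with private costs are coupled only through linear constraints, such as a balance between generation and demand. The primal-dual gradient algorithm [1] enforces these constraints by integral feedback. Any fluctuation or measurement error in the demand therefore enters the integrator, and from there it reaches every agent.

Simpson-Porco [2] proposed studying the algorithm as an input/output system with a primal disturbance $w_p$ and a dual disturbance $w_d$. For separable, differentiable, $m$-strongly convex costs, he showed that the $L_2$-gain from $w_p$ to the primal state is at most $1/m$, whatever the constraints. His gain analysis sets $w_d$ to zero. Here we compute the gain from $w_d$ for the same class of costs.

### A. Related Work

The bound of [2] was made equilibrium-independent in [3]. Disturbances in $b$ were treated in [4] for quadratic costs and the $\mathcal H_2$ norm. That paper shows that augmentation can worsen this norm, and leaves the $L_2$-gain aside.

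For nonquadratic costs, Cherukuri *et al.* [5] proved input-to-state stability assuming that the Hessian is bounded above as well as below. Gain estimates also follow from exponential stability [6] and contraction [7], again with constants that depend on an upper curvature bound. The recent estimates of Vaquero and Cortés [8] avoid such a bound, but require strong concavity in the multipliers, which the Lagrangian lacks. To our knowledge, even finiteness of the gain from $w_d$ was not known under the assumptions of [2].

### B. Static vs. Dynamic Sensitivity

For a cost $\frac12x^{\mathsf T}D^{-1}x$, the optimizer is $DS^{\mathsf T}(SDS^{\mathsf T})^{-1}b$. A classical theorem associated with Dikin, Stewart and Todd [9]–[11] states that

$$\sup_{D\succ0\ \text{diagonal}}\big|DS^{\mathsf T}(SDS^{\mathsf T})^{-1}\big|=\chi(S)\triangleq\max_J|S_J^{-1}|, \tag{1}$$

where $S_J$ ranges over the invertible $r\times r$ submatrices of the rank-$r$ matrix $S\in\mathbb R^{r\times n}$. Separability alone thus limits the static sensitivity.

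A dynamic counterpart is not automatic. The algorithm can resonate, and an agent with an asymmetric cost acts as a rectifier, turning fast oscillations into slow motion within $\ker S$.

### C. Contributions

Theorem 4.1 gives the exact worst-case gain over separable $m$-strongly convex costs, for all scalar time constants. It shows that rectification never does more harm than resonance. Corollary 4.3 extends the formula to linear inequality constraints. Theorem 5.1 shows that strong augmentation changes the picture, since rectification then produces a gain of order $\sqrt k$ if $S$ has no zero column.

The proofs combine two known ideas: sign-conformal decompositions from linear programming (see [12]), and the multipliers of Zames and Falb [13], which were applied to optimization algorithms in [14]. The new step is to apply the decomposition to a time average of the trajectory, inside the Zames–Falb inequality.

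### D. Notation

We write $|\cdot|$ for the Euclidean and spectral norms, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product. The truncation of a signal $u$ to $[0,T]$ is $u_T$. For vectors, $p\sqsubseteq u$ means that each $p_i$ lies between $0$ and $u_i$. A filter and its transfer function share a symbol, and the latter is evaluated at $s=j\omega$.

## II. Gains, Basic Solutions and Averaging Filters

### A. $L_2$-Gain

The $L_2$-gain from $w$ to $y$ is the infimum of those $\gamma$ for which each initial state admits a constant $b_0$ with $\|y_T\|\le\gamma\|w_T\|+b_0$, for all $T$ and all locally square-integrable $w$. Along any periodic trajectory, the ratio of the root-mean-square values of $y$ and $w$ is a lower bound on the gain.

### B. Basic Solutions

A solution of $S\xi=v$ is *basic* if it is supported on a set $J$ with $S_J$ invertible.

*Lemma 2.1 (**Conformal Decomposition**):* Let $S$ have full row rank. For every $u$ there is a $p\sqsubseteq u$ that is a convex combination of basic solutions of $S\xi=Su$. In particular, $Sp=Su$ and $|p|\le\chi(S)|Su|$.

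*Proof:* After changing signs of columns, assume $u\ge0$. The polyhedron $\{\xi\ge0:S\xi=Su\}$ is the convex hull of its vertices, which are basic, plus the cone $\{z\ge0:Sz=0\}$. Writing $u=p+z$ accordingly gives $0\le p\le u$. □

### C. Averaging Filters

An *averaging filter* is convolution with a probability measure on $\mathbb R$. It need not be causal. Examples are the identity, $1/(1+cs)$ for $c>0$, and $1/(1-as^2)$ for $a>0$, whose kernel is $e^{-|t|/\sqrt a}/(2\sqrt a)$.

*Lemma 2.2 (**Averaging Inequality**):* Let $\xi,\zeta$ be vector signals in $L_2(\mathbb R)$ such that each pair $(\xi_i(t),\zeta_i(t))$ stays on a maximal monotone graph through the origin of $\mathbb R^2$. Let $A,B$ be averaging filters. Then there is an integrable function $R$ with $\int R=\langle\xi,\zeta\rangle$ such that, for almost every $t$,

$$p^{\mathsf T}(B\zeta)(t)\le R(t)\qquad\text{for all }p\sqsubseteq(A\xi)(t).$$

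*Proof:* The $i$th graph is the subdifferential of a convex function $F_i\ge0$ with $F_i(0)=0$. Put $P_i=F_i(\xi_i)$ and $Q_i=\xi_i\zeta_i-P_i$. The subgradient inequality gives $Q_i\ge0$ and

$$\xi_i(t')\zeta_i(t'')\le P_i(t')+Q_i(t'').$$

Averaging over $t'$ with $A$ and over $t''$ with $B$ yields $(A\xi_i)(B\zeta_i)\le AP_i+BQ_i$. The right side is nonnegative, so the left side may be multiplied by any number in $[0,1]$. Take $R=\sum_i(AP_i+BQ_i)$, and note that averaging preserves integrals. □

With $A$ the identity and $p=\xi(t)$, we recover the Zames–Falb inequality

$$\langle\xi,B\zeta\rangle\le\langle\xi,\zeta\rangle. \tag{2}$$

## III. Primal-Dual Algorithm with Constraint Disturbances

We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=\sum\nolimits_{i=1}^nf_i(x_i)\qquad\text{subject to}\quad Sx=b,$$

where $S\in\mathbb R^{r\times n}$ has rank $r<n$. We abbreviate $\chi=\chi(S)$. Let $\mathcal F_m$ be the class of costs for which each $f_i:\mathbb R\to\mathbb R$ is continuously differentiable and $m$-strongly convex. Each $f\in\mathcal F_m$ has a unique KKT point $(x^*,\nu^*)$.

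Replacing $b$ by $b-w_d$, the algorithm with augmentation parameter $k\ge0$ becomes

$$\Sigma_k:\ \begin{cases}\tau_x\dot x=-\nabla f(x)-S^{\mathsf T}\nu-kS^{\mathsf T}(Sx-b+w_d)+w_p\\ \tau_\nu\dot\nu=Sx-b+w_d.\end{cases}$$

The time constants $\tau_x,\tau_\nu>0$ are scalars. The diagonal time constants of [2] can be made scalar by rescaling variables and constraints. This preserves separability, but changes $S$, $m$ and the norms.

Let $\gamma_k(f)$ be the $L_2$-gain from $w_d$ to $x-x^*$ when $w_p=0$, and define

$$\Gamma_k(S)=\sup_{f\in\mathcal F_m}\gamma_k(f),\qquad \alpha=\frac{\tau_x}{m^2\tau_\nu},\qquad\beta=\frac km.$$

In the proofs we measure time in units of $\tau_x/m$, and write $x,\nu,w$ for $x-x^*$, $(\nu-\nu^*)/m$ and $w_d$. Then $\Sigma_k$ reads

$$\begin{aligned}\dot x&=-x-g(x)-S^{\mathsf T}\mu+w_p/m, & y&=Sx,\\ \dot\nu&=\alpha(y+w), & \mu&=\nu+\beta(y+w),\end{aligned} \tag{3}$$

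where $g_i(x_i)=(f_i'(x_i^*+x_i)-f_i'(x_i^*))/m-x_i$. As $f$ ranges over $\mathcal F_m$, the $g_i$ range over all continuous nondecreasing functions with $g_i(0)=0$.

For two solutions with the same $w$, the storage function of [2] applied to their difference, $W=\frac12|\Delta x|^2+\frac1{2\alpha}|\Delta\nu|^2$, satisfies

$$\dot W\le-|\Delta x|^2-\Delta x^{\mathsf T}\Delta g+\Delta x^{\mathsf T}\Delta w_p/m, \tag{4}$$

and $\Delta x^{\mathsf T}\Delta g\ge0$. Since (3) is a monotone evolution equation, its solutions are unique and exist for all $t\ge0$ [15].

## IV. Exact $L_2$-Gain of the Primal-Dual Algorithm

*Theorem 4.1 (**Primal-Dual Constraint Sensitivity**):* In the setting of Section III,

$$\Gamma_0(S)=\begin{cases}\chi, & 2\alpha\le\chi^2,\\[1mm] \dfrac{2\alpha}{\sqrt{4\alpha-\chi^2}}, & 2\alpha>\chi^2.\end{cases} \tag{5}$$

The supremum is approached by quadratic costs. Moreover, for every $f\in\mathcal F_m$, every solution of $\Sigma_0$ satisfies

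$$\|(x-x^*)_T\|\le\gamma\,\|(w_d)_T\|+\frac1m\|(w_p)_T\|+\sqrt{V_0/m} \tag{6}$$

for all $T$, where $\gamma=\Gamma_0(S)$ and $V_0=\frac{\tau_x}2|x(0)-x^*|^2+\frac{\tau_\nu}2|\nu(0)-\nu^*|^2$.

The value (5) is the peak gain of the oscillator $\ddot\xi+\dot\xi+(\alpha/\chi^2)\xi=(\alpha/\chi)w$. The dynamics add nothing to the static worst case (1) precisely when $\tau_\nu\ge2\tau_x/(m\chi)^2$. In that regime the result mirrors [2]: the worst-case gain from $w_p$ depends only on the costs, and the one from $w_d$ only on the constraints.

The upper bound comes from the following test, stated for general $k$ for later use. For $\lambda\ge\chi^2$ put

$$G(\lambda)=\frac{\lambda}{\sqrt{2\lambda-\chi^2}}.$$

This function is strictly increasing, $G(\chi^2)=\chi$, and (5) equals $G(\max\{\chi^2,2\alpha\})$.

*Lemma 4.2 (**Multiplier Test**):* Let $\lambda\ge\chi^2$ and $d\ge c\ge1$, and let $A$ be an averaging filter. Define

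$$B=\frac1{1+cs},\qquad Z=\frac{1+ds}{1+cs},\qquad\Phi(s)=\big(Z(s)-A(-s)B(s)\big)\Big(\beta+\frac\alpha s\Big).$$

Suppose that

$$|\Phi(j\omega)/\lambda-1|^2+|A(j\omega)|^2\le1\qquad\text{for all }\omega\ne0. \tag{7}$$

Then $\Sigma_k$ satisfies (6) with $\gamma=G(\lambda)$ for every $f\in\mathcal F_m$.

*Proof: Step 1 (reductions).* Compare a solution with the one that has the same $w$, zero initial state and $w_p=0$. Integrating (4) gives $\|\Delta x_T\|\le\|(w_p)_T\|/m+\sqrt{W(0)}$. In the original units these are the last two terms of (6). We may thus assume zero initial state and $w_p=0$ and, by causality, $w=0$ after time $T$.

We may also assume that $g$ is Lipschitz. The Yosida approximation $g_i^\varepsilon$ is nondecreasing and $(1/\varepsilon)$-Lipschitz, vanishes at $0$, and satisfies $g_i^\varepsilon(\xi')=g_i(\xi'-\varepsilon g_i^\varepsilon(\xi'))$ [15]. With $\zeta=g_i(\xi)$ and $\zeta'=g_i^\varepsilon(\xi')$, monotonicity gives

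$$(\zeta-\zeta')(\xi-\xi')\ge-\varepsilon(\zeta-\zeta')\zeta'\ge-\varepsilon\zeta^2/4. \tag{8}$$

By (4), the solutions for $g$ and $g^\varepsilon$ satisfy $\|(x-x^\varepsilon)_T\|^2\le\frac\varepsilon4\|g(x)_T\|^2$. A bound that is uniform in $\varepsilon$ therefore passes to the limit.

After time $T$, comparison with the zero solution in (4) shows that $x\in L_2$, and hence $g(x),y\in L_2$. The signal $\rho=x+S^{\mathsf T}\nu$ obeys

$$\dot\rho=-\rho-g(x)+(\alpha-\beta)S^{\mathsf T}(y+w),$$

so $\rho\in L_2$. Since $S$ has full row rank, $\nu\in L_2$, and then $\mu,\dot x,\dot\nu\in L_2$. We extend all signals by zero to $t<0$. Their Fourier transforms satisfy $\hat\mu=(\beta+\alpha/s)(\hat y+\hat w)$.

*Step 2 (eliminating the nonlinearity).* Put $q=\dot x+x$, $v=Ay$ and $\zeta=g(x)=-q-S^{\mathsf T}\mu$. For almost every $t$, Lemma 2.1 gives $p\sqsubseteq(Ax)(t)$ with $Sp=v(t)$ and $|p|\le\chi|v(t)|$. Lemma 2.2 with $\xi=x$ then yields, at time $t$,

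$$R\ge p^{\mathsf T}B\zeta\ge-\chi|v||Bq|-v^{\mathsf T}B\mu.$$

The outer inequality does not involve $p$, so no measurable choice of $p$ is needed. Since $c\ge1$, we have $\|Bq\|\le\|x\|$, and integration gives

$$-\chi\|v\|\|x\|-\langle v,B\mu\rangle\le\langle x,\zeta\rangle. \tag{9}$$

Next, $Z=1+(d/c-1)(1-B)$, so (2) gives $\langle x,\zeta\rangle\le\langle x,Z\zeta\rangle$. Also

$$\operatorname{Re}\big[Z(j\omega)(1+j\omega)\big]=1+\frac{(d-c)(c-1)\omega^2}{1+c^2\omega^2}\ge1,$$

so $\langle x,Zq\rangle\ge\|x\|^2$. Hence $\langle x,\zeta\rangle\le-\|x\|^2-\langle y,Z\mu\rangle$. Combining this with (9), we obtain

$$\|x\|^2-\chi\|v\|\|x\|+\langle y,\Phi(y+w)\rangle\le0. \tag{10}$$

*Step 3 (completing squares).* Condition (7) shows that $\Phi$ is bounded and that $\operatorname{Re}\Phi\ge\frac1{2\lambda}|\Phi|^2+\frac\lambda2|A|^2$. With $\Phi^*$ the adjoint filter,

$$\langle y,\Phi(y+w)\rangle\ge\tfrac1{2\lambda}\|\Phi^*y\|^2+\tfrac\lambda2\|v\|^2+\langle\Phi^*y,w\rangle\ge\tfrac\lambda2\|v\|^2-\tfrac\lambda2\|w\|^2.$$

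Insert this into (10) and use $\frac\lambda2\|v\|^2-\chi\|v\|\|x\|\ge-\frac{\chi^2}{2\lambda}\|x\|^2$. The result is $(2\lambda-\chi^2)\|x\|^2\le\lambda^2\|w\|^2$. □

*Proof of Theorem 4.1: Upper bound.* We allow any $\kappa=\beta/\alpha\in[0,1]$; the theorem needs only $\kappa=0$. Take

$$\lambda=\max\{\chi^2,2\alpha\},\quad c=1,\quad d=\frac\lambda\alpha\ge2,\quad a=\frac d{d-1}\in(1,2],\quad A=\frac1{1-as^2}.$$

The identity $(1+ds)(1-as^2)-1=ds(1+s)(1-as)$ gives $\Phi=\lambda(1+\kappa s)(1-as)A$. Thus

$$\Phi/\lambda-1=\big[(\kappa-a)s+a(1-\kappa)s^2\big]A,$$

and (7) becomes

$$1+(a-\kappa)^2\omega^2+a^2(1-\kappa)^2\omega^4\le(1+a\omega^2)^2.$$

This holds because $(a-\kappa)^2\le a^2\le2a$ and $(1-\kappa)^2\le1$. Lemma 4.2 now gives (6) with $\gamma=G(\lambda)$.

*Lower bound.* Let $J$ attain the maximum in (1). Take $g_i=0$ for $i\in J$ and $g_i(\xi)=\theta\xi$ otherwise. The frequency response from $w$ to $x$ is

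$$-YS^{\mathsf T}\Big(\frac{s}{\alpha+\beta s}I_r+SYS^{\mathsf T}\Big)^{-1},\qquad Y=\operatorname{diag}\Big(\frac1{s+1+g_i'}\Big).$$

At each of the two frequencies used below, its rows in $J$ converge as $\theta\to\infty$ to

$$-S_J^{\mathsf T}\Big(\frac{s(1+s)}{\alpha+\beta s}I_r+S_JS_J^{\mathsf T}\Big)^{-1}.$$

At $s=0$ this matrix has norm $\chi$, so $\Gamma_k(S)\ge\chi$ for every $k$. If $\beta=0$ and $2\alpha>\chi^2$, take $\omega^2=\alpha/\chi^2-\frac12$. The singular value $1/\chi$ of $S_J$ then contributes the amplification

$$\frac{\alpha/\chi}{|\frac12+j\omega|}=\frac{2\alpha}{\sqrt{4\alpha-\chi^2}}.\qquad\square$$

Three examples illustrate the theorem.

(i) **Resource Allocation:** For $S=\mathbb 1_n^{\mathsf T}$ we have $\chi=1$. The worst-case gain is independent of $n$, and equals one if and only if $m^2\tau_\nu\ge2\tau_x$.

(ii) **Agreement on a Tree:** Let $S^{\mathsf T}$ be the incidence matrix of a tree. The matrices $S_J^{\mathsf T}S_J$ are the Laplacian with one node's row and column deleted, and $\chi^{-2}$ is the least eigenvalue among them. For a path, $\chi=1/\big(2\sin\frac{\pi}{4n-2}\big)$.

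(iii) **Nonseparable Costs:** Separability cannot be dropped for any $S$. Take unit vectors $z\in\ker S$ and $u\in\operatorname{im}S^{\mathsf T}$, let $b=0$, and let $f(x)=\frac m2|x|^2+\frac m2((z+\theta u)^{\mathsf T}x)^2$. The constant disturbance $w_d=-Su$ moves the equilibrium from $0$ to $u-\frac\theta2z$, which is unbounded in $\theta$.

We turn to constraints $Sx\le b$. The dual equation of $\Sigma_0$ becomes $\tau_\nu\dot\nu=[Sx-b+w_d]^+_\nu$ with $\nu\ge0$, where the bracket replaces a negative $i$th entry by zero when $\nu_i=0$. Let $S^I$ be the submatrix with row set $I$, and put $\chi_+=\max_{I\ne\emptyset}\chi(S^I)$.

*Corollary 4.3 (**Inequality Constraints**):* For the projected dynamics with $k=0$ and $S$ of full row rank, the supremum over $f\in\mathcal F_m$ and $b\in\mathbb R^r$ of the gain from $w_d$ to $x-x^*$ is given by (5) with $\chi_+$ in place of $\chi$.

*Proof:* The dynamics take the form (3) with $\beta=0$ and $y=Sx+\sigma$, where

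$$-\sigma_i\in H_i(\nu_i)\triangleq N(\nu_i^*+m\nu_i)+(b-Sx^*)_i$$

and $N$ is the normal cone of $\mathbb R_{\ge0}$. Each $H_i$ is maximal monotone, $0\in H_i(0)$ by complementary slackness, and $\sigma$ is locally square-integrable.

Inequality (4) acquires the nonpositive term $\Delta\nu^{\mathsf T}\Delta\sigma$ on the right. Since (8) holds for any maximal monotone graph, Step 1 lets us replace $H$ by $H^\varepsilon$ as well. Then $-\nu^{\mathsf T}\sigma\ge\varepsilon|\sigma|^2$, so $\sigma\in L_2$, and the rest of Step 1 is unchanged.

In Step 2, use the matrix $[S\ \ I_r]$ and the signals

$$\xi=(x,\sigma),\qquad\zeta=(g(x),-\nu)=-(q,0)-[S\ \ I_r]^{\mathsf T}\nu,$$

which satisfy the hypothesis of Lemma 2.2. Only the first block $p_x$ of $p$ multiplies $Bq$. Given a basic solution of $[S\ \ I_r]\xi=v$, let $I$ be the set of rows whose slack column is not in the basis. Its first block is a basic solution of $S^Ix=v_I$, or zero if $I$ is empty. Hence $|p_x|\le\chi_+|v|$, and the upper bound follows as before.

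Conversely, let $I$ attain $\chi_+$. Let $\nu^*$ be the indicator vector of $I$, and $b$ that of its complement. Take the quadratic costs from the lower bound for $S^I$, centered at $0$, and subtract $(\nu^*)^{\mathsf T}Sx$, so that $x^*=0$. Along sufficiently small periodic trajectories, the multipliers in $I$ stay positive and the others stay at zero. The dynamics are then those of the equality constraints $S^Ix=0$, and the earlier lower bound applies. □

## V. $L_2$-Gain of Augmented Lagrangian Primal-Dual Algorithms

The bound of [2] on the gain from $w_p$ can only improve as $k$ grows. The gain from $w_d$ behaves differently.

*Theorem 5.1 (**Aug. Primal-Dual Constraint Sensitivity**):* In the setting of Section III, let $\lambda_k=\max\{\chi^2,2\alpha\}$ if $\beta<\alpha$, and $\lambda_k=\max\{\chi^2,\beta/2\}$ if $\beta\ge\alpha$.

(i) We have $\chi\le\Gamma_k(S)\le G(\lambda_k)$, and (6) holds for $\Sigma_k$ with $\gamma=G(\lambda_k)$. In particular, $\Gamma_k(S)=\chi$ whenever $\alpha\le\beta\le2\chi^2$.

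(ii) If $S$ has no zero column, there is a $c_S>0$, depending only on $S$, such that $\Gamma_k(S)\ge c_S\sqrt\beta$ for $\beta\ge1$. Hence $\Gamma_k(S)=\Theta(\sqrt k)$ as $k\to\infty$.

(iii) Let $S=\mathbb 1_n^{\mathsf T}$, $\beta\ge\alpha$ and $\beta>2$. Then $\gamma_k(f)\le1$ for every quadratic $f\in\mathcal F_m$, whereas

$$\lim_{n\to\infty}\Gamma_k(\mathbb 1_n^{\mathsf T})=G(\lambda_k)=\frac{\beta}{2\sqrt{\beta-1}}.$$

*Proof:* (i) The lower bound and the case $\beta<\alpha$ were established in the proof of Theorem 4.1. For $\beta\ge\alpha$, apply Lemma 4.2 with

$$\lambda=\lambda_k,\quad h=\lambda/\alpha,\quad c=\beta/\alpha,\quad d=2h\ge c,\quad A=\frac1{1+hs}.$$

Here $B(s)(\beta+\alpha/s)=\alpha/s$, which gives $\Phi/\lambda-1=-hs/(1-hs)$. Thus (7) holds with equality.

For the remaining parts, observe that when $\beta>0$ any piecewise continuous $\mu$ can be produced in (3) by setting

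$$\dot\nu=\frac\alpha\beta(\mu-\nu),\qquad w=\frac{\mu-\nu}\beta-Sx. \tag{11}$$

(ii) Choose a coordinate vector $e_l$ whose orthogonal projection $z$ onto $\ker S$ is nonzero. Since column $l$ is nonzero, there is a $u\in\operatorname{im}S^{\mathsf T}$ with $u_l=1$. Let $g_l(\xi)=\theta\max\{\xi,0\}$ and $g_i=0$ for $i\ne l$. Start from the zero state and define $\mu$ by

$$-S^{\mathsf T}\mu(t)=\begin{cases}\beta e^{-t}u, & 0\le t<1/\beta,\\ \beta e^{-t}(e_l-z-u), & 1/\beta\le t<2/\beta,\\ 0, & t\ge2/\beta.\end{cases}$$

Define $\bar x$ by requiring $e^t\bar x(t)$ to interpolate the values $0$, $u-e_l$, $-z$ linearly at the times $0$, $1/\beta$, $2/\beta$, and to stay constant afterwards.

Then $x_i=\bar x_i$ for $i\ne l$. On the first interval, $\bar x_l=0$ and $0\le x_l\le\beta/\theta$. Afterwards $\bar x_l\le0$, because $z_l=|z|^2$. So $\bar x_l$ solves the same scalar equation as $x_l$, and their difference decays at rate at least one. Therefore $x\to\bar x$ in $L_2$ as $\theta\to\infty$.

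For $\beta\ge1$ we have $\|\bar x\|^2\ge e^{-4}|z|^2/2$. Both $\mu/\beta$ and $S\bar x$ are bounded in terms of $S$ and vanish after time $2/\beta$. Since (11) gives $\|\mu-\nu\|\le\|\mu\|$,

$$\limsup_{\theta\to\infty}\|w\|\le\|\mu\|/\beta+\|S\bar x\|=O(\beta^{-1/2}),$$

with a constant depending only on $S$. As $g$ is positively homogeneous, scaling up $w$ makes the bias in the definition of the gain negligible. This proves the lower bound, and (i) supplies the matching order.

(iii) For a quadratic cost with $f_i''=m\theta_i$, where $\theta_i\ge1$, the frequency response is

$$\hat x_i=-\frac{c_i\,\hat w}{1+\sum_lc_l},\qquad c_i=\frac{\alpha+\beta s}{s(\theta_i+s)}=\frac{\beta\theta_i-\alpha-j(\alpha\theta_i/\omega+\beta\omega)}{\theta_i^2+\omega^2}.$$

For $\omega>0$, the numbers $1,c_1,\dots,c_n$ lie in the closed fourth quadrant. Hence $|1+\sum_lc_l|^2\ge\sum_l|c_l|^2$, and the gain, which is finite by (i), is at most one.

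For the limit, (i) gives the upper bound. For the lower bound, fix $\delta>0$. Let $\varphi$ be linear on each half-line, with $\varphi(0)=0$, $\varphi(\delta)=\beta-1$ and $\varphi(1/\beta-1)=-\delta$. Take $g_1=0$ and $g_i(\xi)=\varphi((n-1)\xi)$ for $i\ge2$. Let $-\mu$ have period $P$, equal to $\beta-1$ on a fraction $1/(\beta-1)$ of each period and to $-\delta$ on the rest.

With $x_2=\dots=x_n=\eta/(n-1)$, the primal equations are

$$\dot x_1=-x_1-\mu,\qquad\frac{\dot\eta+\eta}{n-1}=-\mu-\varphi(\eta).$$

These equations and the equation for $\nu$ in (11) are contractions, so they have $P$-periodic solutions. We take three limits in order.

- As $n\to\infty$, $\eta$ stays in $[1/\beta-1,\delta]$ and relaxes at a rate tending to infinity. Thus $\eta\to\varphi^{-1}(-\mu)$ boundedly and almost everywhere.
- As $P\to0$, both $x_1$ and $-\nu$ tend uniformly to the mean of $-\mu$.
- As $\delta\to0$, this mean tends to $1$.

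In the limit, (11) gives $w=(\mu+1)/\beta-1-\eta$. This equals $-2(\beta-1)/\beta$ on the first part of the period and $0$ on the rest. The mean square of $w$ therefore tends to $4(\beta-1)/\beta^2$, while that of $x_1$ tends to $1$. Hence $\liminf_n\Gamma_k(\mathbb 1_n^{\mathsf T})\ge\beta/(2\sqrt{\beta-1})$. □

Theorems 4.1 and 5.1 together give a tuning rule. If $2\alpha>\chi^2$, the choice $k=\tau_x/(m\tau_\nu)$, for which $\beta=\alpha$, strictly lowers the worst-case gain. If in addition $\alpha\le2\chi^2$, it lowers the gain to the static limit $\chi$. Very large $k$ is harmful.

The $\mathcal H_2$ norm computed in [4] also grows like $\sqrt k$, and does so already for quadratic costs. Part (iii) shows that the growth of the $L_2$-gain has a different cause, which for resource allocation no linearization can detect.

## VI. Conclusions

For separable strongly convex costs and scalar time constants, the worst-case response of the primal-dual algorithm to constraint disturbances is that of one linear oscillator determined by $\chi(S)$. Separability, usually assumed so that the algorithm is distributed, is what keeps this worst case finite. Under strong augmentation, quadratic costs need no longer be the worst case.

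We have not determined $\Gamma_k(S)$ exactly for every $k>0$ and every $S$. The upper bound of Theorem 5.1 is shown to be sharp only when it equals $\chi$, and for resource allocation with $\beta\ge\alpha$ as $n\to\infty$. The exact gain in unweighted norms for agents with different time constants also remains open.
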